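# Event triggering can realize any smooth flow on the optimal set of a metrically subregular convex problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A metrically subregular convex problem may have many solutions, and the dynamic event-triggered primal-dual algorithm of Yu, Chen, Fan and Cheng approaches the set that they form. We ask which solution it selects. For every smooth vector field $f$ on $\mathbb R^m$, we construct a two-agent convex problem in dimension $3m+2$, with Lipschitz gradients and global metric subregularity, whose optimal set is an $m$-dimensional ball. From an open set of initial states, the algorithm drifts along the unit ball of this set according to $f$, with an error that vanishes with the trigger parameters. The thresholds must be small, slowly decaying and much tighter for one agent, and the internal variables must use only a small part of them. With a threshold $ae^{-bt}$ and $a^2/b$ fixed, the selected solution tends as $a\to0$ to the image of the starting solution under the flow of $f$, provided this orbit stays inside the unit ball.

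**Keywords:** Distributed optimization, Event-triggered, Metric subregularity, Solution selection, Universality

## 1 Introduction

Primal-dual dynamics allow a network of agents to minimize a sum of private convex costs [1, 2]. Event-triggered communication lowers their cost, since an agent broadcasts only when its last message has become too inaccurate [3, 4].

Exponential convergence of these dynamics does not need strong convexity. Liang, Wang and Yin [5] obtained it from metric subregularity. Yu, Chen, Fan and Cheng [6] added a dynamic trigger with exponentially decaying thresholds and estimated the distance to the optimal set. For related discrete-time methods, summable thresholds give convergence to some solution [7]. These results do not say which solution is reached. With continuous communication, a trajectory that starts near a solution ends near it. It is natural to ask what a trigger can change.

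Motion along a set of minimizers has been studied in machine learning. Label noise makes stochastic gradient descent decrease the trace of the Hessian [8]. Li, Wang and Arora [9] describe the motion for an arbitrary, externally given noise covariance, and [10] treats local stochastic gradient descent. The closest deterministic result is due to Arora, Li and Panigrahi [11]. They show that normalized gradient descent oscillates across a manifold of minimizers, and that the oscillation drives a gradient flow which decreases the largest Hessian eigenvalue. We borrow from these works the idea that an oscillation of size $\delta$ produces a drift of size $\delta^2$.

One might therefore expect a trigger to minimize a hidden regularizer, especially when every cost is convex. We show that no such principle holds in general. Our contributions are the following.

1) Every smooth vector field on the unit ball is exactly the limiting drift of the algorithm of [6] on some convex, metrically subregular two-agent problem (Theorem 1). This holds on an open set of initial states, for the small and unequal thresholds specified in (17). In contrast with [11], the drift need not be a gradient. In contrast with [9], there is no noise to design, since all errors come from the triggering rule.

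2) For exponential thresholds of this kind, we identify the selected solution as a value of the prescribed flow, up to a vanishing error (Corollary 1). The flow runs for a time proportional to $a^2/b$. No problem satisfying our assumptions has a nonvanishing drift when $a\to0$ and $a^2/b\to0$ (Lemma 3).

3) For thresholds of this kind that are not square integrable, the drift can continue forever inside a trapping region of the field (Corollary 2).

Realization theorems of this type are known for competing species [12] and potential wells [13]. We know of none for event-triggered optimization.

Section 2 collects preliminaries, and Sect. 3 states the problem and the algorithm. Section 4 proves the main results, Sect. 5 gives an example, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $d(x,\mathcal X)$ for the distance to a set, and $t_+=\max\{t,0\}$. The imaginary unit is $\mathrm i$, and $Y^\dagger$ is the conjugate transpose of $Y$. We identify $\mathbb C^k$ with $\mathbb R^{2k}$, so the gradient of $\frac12Y^\dagger AY$ is $AY$ for Hermitian $A$. Smooth means $C^\infty$. Constants $C,c_0>0$ may change from line to line and never depend on the trigger parameters.

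### 2.2 Metric subregularity

A map $H$ is *globally metrically subregular* at the value $0$ if there is $k_0>0$ such that $d(z,H^{-1}(0))\le k_0\|H(z)\|$ for all $z$. This implies the local property used in [5].

### 2.3 Stable fixed points

A fixed point of a $C^1$ map is called *stable* if its Jacobian has spectral radius less than one. In a suitable norm, the map is then a contraction of a small closed ball around that point. Every $C^1$-close map is also a contraction of this ball, and has a nearby stable fixed point. For a smooth family of maps, this fixed point depends smoothly on the parameters.

### 2.4 Graph theory

Let $L=[l_{ij}]$ be the Laplacian of a weighted undirected graph on $N$ nodes, and let $\bar L=L\otimes I_n$. We denote by $\Pi$ the orthogonal projector onto the range of $\bar L$. For a connected graph, $\ker\bar L$ is the consensus subspace.

## 3 Problem formulation and algorithm design

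### 3.1 Problem formulation

The agents solve

$$\min_{\mathbf x\in\mathbb R^{Nn}}\ \psi(\mathbf x)=\sum_{i=1}^N\psi_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_N. \tag{1}$$

Let $X^*\subset\mathbb R^n$ be the set of minimizers of $\Psi=\sum_i\psi_i$. For $\mathbf z=\mathrm{col}\{\mathbf x,\mathbf q\}$, put

$$H(\mathbf z)=\mathrm{col}\{\nabla\psi(\mathbf x)+\bar L\mathbf x+\bar L\mathbf q,\ -\bar L\mathbf x\},\qquad \mathcal Z^*=H^{-1}(0).$$

**Assumption 1** Each $\psi_i$ is convex with a globally Lipschitz gradient, and $X^*\neq\emptyset$.

**Assumption 2** The agents communicate over a connected undirected graph.

**Assumption 3** $H$ is globally metrically subregular at $0$.

By cocoercivity, each $\nabla\psi_i$ is constant on $X^*$. Hence $\mathcal Z^*=(\mathbf 1_N\otimes X^*)\times(\mathbf q^*+\ker\bar L)$ for some $\mathbf q^*$.

**Lemma 1** *Under Assumptions 1–2, if $\Psi(x)-\min\Psi\ge c_0\,d(x,X^*)^2$ for all $x$, then Assumption 3 holds.*

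*Proof* Let $\varepsilon=\|H(\mathbf z)\|$, and let $\bar x$ be the average of the $x_i$. The second block of $H$ gives $x_i-\bar x=O(\varepsilon)$. Summing the first block over the agents gives $\nabla\Psi(\bar x)=O(\varepsilon)$. Convexity and the growth bound yield $c_0d(\bar x,X^*)\le\|\nabla\Psi(\bar x)\|$. Thus $\mathbf x$ is within $O(\varepsilon)$ of a solution, and the first block gives $\bar L(\mathbf q-\mathbf q^*)=O(\varepsilon)$. $\square$

### 3.2 Algorithm design

Let $(\hat x_i,\hat q_i)$ be the last broadcast of agent $i$, and set $e_i^x=\hat x_i-x_i$ and $e_i^q=\hat q_i-q_i$. The algorithm of [6] is

$$\dot x_i=-\nabla\psi_i(x_i)-\sum_jl_{ij}(\hat x_j+\hat q_j),\qquad \dot q_i=\sum_jl_{ij}\hat x_j,\qquad \dot\eta_i=-\beta\eta_i+\|e_i^x\|. \tag{2}$$

Agent $i$ broadcasts at time $0$ and whenever

$$\eta_i+\theta\max\{\|e_i^x\|,\|e_i^q\|\}=\theta\delta_i(t). \tag{3}$$

The choice $\theta\delta_i=a_ie^{-b_it}$ is the rule of [6] with equal primal and dual thresholds. We allow any positive $C^1$ thresholds, and always assume

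$$\theta>0,\quad -b\delta_i\le\dot\delta_i\le0,\quad \beta>b,\quad 0\le\eta_i(0)\le\nu\theta\delta_i(0),\quad\text{where }\nu=\frac1{1+\theta(\beta-b)}. \tag{4}$$

**Lemma 2** *Under Assumption 1, the solution exists for all $t\ge0$ and has no Zeno behavior. Agent $i$ broadcasts when its larger error reaches a level lying in $[(1-\nu)\delta_i,\delta_i]$.*

*Proof* The level is $(1-\varrho)\delta_i$, where $\varrho=\eta_i/(\theta\delta_i)\ge0$. Since

$$\dot\varrho\le-(\beta-b)\varrho+\frac{1-\varrho}\theta=\frac{\nu-\varrho}{\theta\nu},$$

we have $\varrho\le\nu<1$. The errors are bounded and $H$ is Lipschitz, so $\dot{\mathbf z}$ is bounded on bounded time intervals. Two broadcasts of agent $i$ before time $T$ are separated by a displacement of at least $(1-\nu)\delta_i(T)$. Hence broadcasts cannot accumulate. $\square$

The following dissipation estimate limits how far a trigger can move the state.

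**Lemma 3** *Let Assumptions 1–3 hold, and put $\delta=\max_i\delta_i$. For $\mathbf z^*\in\mathcal Z^*$ and $t\le t'$,*

$$\|\mathbf z(t')-\mathbf z^*\|^2\le C\Big(\|\mathbf z(t)-\mathbf z^*\|^2+\int_t^{t'}\delta^2\Big). \tag{5}$$

*If $\delta\to0$, then $d(\mathbf z(t),\mathcal Z^*)\to0$. If $\int_0^\infty\delta^2<\infty$, then $\mathbf z(t)$ converges to a point of $\mathcal Z^*$.*

*Proof* The vectors $\mathbf x^\perp=\Pi\mathbf x$, $\mathbf q^\perp=\Pi(\mathbf q-\mathbf q^*)$ and $\mathbf g=\nabla\psi(\mathbf x)-\nabla\psi(\mathbf x^*)$ do not depend on the choice of $\mathbf z^*$. Let $V=\frac12\|\mathbf z-\mathbf z^*\|^2+\varepsilon\langle\mathbf x^\perp,\mathbf q^\perp\rangle$. The errors enter (2) through $\bar L$, so

$$\dot V=-\langle\mathbf x-\mathbf x^*,\mathbf g\rangle-(1-\varepsilon)\langle\mathbf x,\bar L\mathbf x\rangle-\varepsilon\langle\mathbf q^\perp,\bar L\mathbf q^\perp+\bar L\mathbf x+\mathbf g\rangle+O(\delta)(\|\mathbf x^\perp\|+\|\mathbf q^\perp\|).$$

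For a small fixed $\varepsilon>0$, cocoercivity and Young's inequality give

$$\dot V\le-c_0(\|\mathbf g\|^2+\|\mathbf x^\perp\|^2+\|\mathbf q^\perp\|^2)+C\delta^2 .$$

Since $V$ is comparable to $\|\mathbf z-\mathbf z^*\|^2$, this proves (5).

The bracket dominates a multiple of $\|H(\mathbf z)\|^2$. By Assumption 3, $U=\min_{\mathbf z^*}V$ therefore satisfies $D^+U\le-c_0U+C\delta^2$. As $U$ is comparable to $d(\mathbf z,\mathcal Z^*)^2$, the second claim follows. For the third, apply (5) with $\mathbf z^*$ the projection of $\mathbf z(t)$ to see that the trajectory is Cauchy. $\square$

## 4 Main results

From now on, two agents are joined by an edge of weight one, and $\mathbb R^n=\mathbb R^m\times\mathbb C^{m+1}$. Write

$$x_i=(u_i,Y_i),\qquad \bar u=\tfrac12(u_1+u_2),\qquad\tilde u=\tfrac12(u_1-u_2),\qquad \tfrac12(q_1-q_2)=(\tilde q,P).$$

The sum $q_1+q_2$ is constant and affects neither $\mathbf x$ nor the broadcast times, so we take it to be zero in the proofs. In the region of interest, the costs will be

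$$\psi_1=\tfrac12Y^\dagger A(u)Y,\qquad\psi_2=\tfrac12Y^\dagger BY,\qquad B=\mathrm{diag}\{\lambda^{-1},(2\lambda)^{-1}I_m\}, \tag{6}$$

where $\lambda>0$ is small and $A(u)$ is Hermitian and close to $A_0=3\lambda I$. Adding the equations of the two agents gives

$$\dot{\bar u}=-\tfrac14\,Y_1^\dagger\nabla A(u_1)Y_1. \tag{7}$$

We first show that the trigger sustains a stable rotating oscillation of $Y_1$. We then choose $A(u)$ so that the average of (7) over this oscillation is the prescribed field.

### 4.1 A stable rotating oscillation

Define the *frozen system* by keeping $A$ constant, letting agent 2 communicate continuously, and giving agent 1 the constant level $1$. After a broadcast at $t=0$, with hats denoting initial values, it reads

$$\begin{aligned}&\dot Y_1=-AY_1-F,\quad\dot Y_2=-BY_2+F,\quad\dot P=\hat Y_1-Y_2,\quad F=\hat Y_1-Y_2+\hat P+P,\\ &\frac d{dt}\begin{pmatrix}\tilde u\\\tilde q\end{pmatrix}=-K\begin{pmatrix}\tilde u+\tilde u(0)\\\tilde q+\tilde q(0)\end{pmatrix},\qquad K=\begin{pmatrix}1&1\\-1&0\end{pmatrix}.\end{aligned} \tag{8}$$

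Its state is $\xi=(Y_1,P,BY_2,\tilde u,\tilde q)$. The primal and dual errors are the norms of the increments of $(\tilde u,Y_1)$ and $(\tilde q,P)$. Let $h$ be the first time that one of them equals $1$.

Call the crossing *regular* if $h\in(\frac12,1)$, the primal error has positive derivative at $h$, and the dual error is below $1$ on $[0,h]$. Regularity is an open condition, and it makes $h$ smooth in $(\xi,A)$.

The system is invariant under multiplication of all complex coordinates by one unit number. We *normalize* a state by making the first entry of $P$ real and positive. Let $R_A$ send a normalized initial state to the normalized state at time $h$.

For $A=A_0$, each complex coordinate of $(Y_1,P,BY_2)$ forms a scalar *channel* $(y,p,w)$:

$$\dot y=-\alpha y-F,\qquad\dot p=\hat y-cw,\qquad c\dot w=F-w,\qquad F=\hat y+\hat p+p-cw. \tag{9}$$

Here $\alpha=3\lambda$, while $c=\lambda$ in the first channel and $c=2\lambda$ in the others. Let $M^{(j)}(t)$ be the real $3\times3$ solution matrix for $c=j\lambda$, $j=1,2$.

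**Lemma 4** *As $\lambda\to0$, the first two rows of $M^{(j)}(t)$ equal*

$$\big[\,M_0(t)+3\lambda M_1(t)+j\lambda M_2(t),\ \ 0\,\big]+O(\lambda^2),\qquad M_0(t)=\begin{pmatrix}1-t-t^2/2&-2t\\t&1\end{pmatrix},$$

*uniformly on $[0,1]$, where $M_1,M_2$ are polynomial in $t$. At $t=2/3$,*

$$M_0=\begin{pmatrix}\frac19&-\frac43\\[2pt]\frac23&1\end{pmatrix},\qquad M_1=\begin{pmatrix}-\frac{32}{81}&\frac49\\[2pt]0&0\end{pmatrix},\qquad M_2=\begin{pmatrix}\frac{94}{81}&\frac{16}9\\[2pt]-\frac89&-\frac43\end{pmatrix}.$$

*Both matrices $M^{(j)}$ converge in $C^1[\frac12,1]$ to a common limit whose third column is zero.*

*Proof* Take bounded initial data, and put $F_0=\hat y+\hat p+p$. From $c\dot w=F_0-(1+c)w$ we get $|w(t)|\le|\hat w|+\sup_{[0,t]}|F_0|$. Gronwall's inequality then bounds the solution uniformly in $\lambda$.

The difference $D=w-F_0$ satisfies $c\dot D=-D+O(c)$, so $D=O(e^{-t/c}+c)$. Moreover,

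$$\dot y=-\alpha y-(1-c)F_0+cD,\qquad\dot p=\hat y-cF_0-cD,\qquad\int_0^1|cD|\,dt=O(\lambda^2).$$

We may therefore drop $cD$ and expand in $(\alpha,c)$. The zeroth-order solution is $(y^0,p^0)^\top=M_0(t)(\hat y,\hat p)^\top$. With $\Delta=y^0-\hat y$, the coefficients of $\alpha$ and $c$ are, respectively,

$$\Big(-\int_0^ty^0,\ 0\Big)\qquad\text{and}\qquad\Big(-\Delta-\int_0^t\Delta,\ \Delta\Big).$$

These give $M_1$ and $M_2$.

Finally, $c\ddot w=\dot p-(1+c)\dot w$ and $\dot w(0)=O(1/c)$ give $\dot w=\hat y+O(c+c^{-1}e^{-t/c})$. Together with (9), this proves the $C^1$ convergence. $\square$

At $t=2/3$, the matrix $M_0$ has the unimodular eigenvalue $\mu_0=(5+2\mathrm i\sqrt{14})/9$, with right and left eigenvectors

$$\mathbf v=\tfrac14(-2+\mathrm i\sqrt{14},\ 3)^\top,\qquad\ell=(2-\mathrm i\sqrt{14},\ 6).$$

Multiplication gives

$$\mu_0\ell\mathbf v=\frac{7+19\mathrm i\sqrt{14}}9,\qquad\ell M_1\mathbf v=\frac{-26-59\mathrm i\sqrt{14}}{81},\qquad\ell M_2\mathbf v=\frac{181-122\mathrm i\sqrt{14}}{81}.$$

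Hence the numbers $\kappa_j=\ell M_j\mathbf v/(\mu_0\ell\mathbf v)$ satisfy

$$\kappa_1=\frac{-196+\mathrm i\sqrt{14}}{567},\qquad\kappa_2=\frac{-385-53\mathrm i\sqrt{14}}{567},\qquad\frac{\kappa_1}{\kappa_2}=\frac{1186-171\mathrm i\sqrt{14}}{2977}. \tag{10}$$

By Lemma 4, $M^{(j)}(t)$ is within $O(\lambda^2)$ of a block triangular matrix. As $\lambda\to0$ and $t\to2/3$, its spectrum consists of a simple eigenvalue $\mu^{(j)}\to\mu_0$, its conjugate, and an eigenvalue tending to zero. First-order perturbation of a simple eigenvalue, at the same $t$ for both matrices, gives

$$\mu^{(2)}/\mu^{(1)}=1+\lambda\kappa_2+o(\lambda). \tag{11}$$

**Lemma 5** *For small $\lambda$, the map $R_{A_0}$ has a stable fixed point $\xi^\circ$ with a regular crossing, in which only the first channel is nonzero. As $\lambda\to0$, its entries $(y,p)$ tend to $\mathbf v$, and $h\to2/3$.*

*Proof* Consider first the first channel alone, in the limit $\lambda=0$. Starting from $\mathbf v$,

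$$|y-\hat y|^2=\tfrac3{16}\big(10t^2+2t^3+\tfrac32t^4\big),\qquad|p-\hat p|^2=\tfrac98t^2.$$

The first expression reaches $1$ at $t=2/3$ with derivative $10/3$, and the second is then $1/2$. Thus the crossing is regular, and $\mathbf v$ is fixed after normalization.

Since $\mathrm{Im}\,y\ne0$ at $\mathbf v$, the vector $S=(|y|^2,\mathrm{Re}(yp^\dagger),|p|^2)$ is a local coordinate system for normalized pairs. For the fixed time $2/3$, the evolution of $S$ is linear, and

$$|y-\hat y|^2=\tfrac{64}{81}S_1+\tfrac{64}{27}S_2+\tfrac{16}9S_3 .$$

Therefore $\nabla_Sh=-(\frac{32}{135},\frac{32}{45},\frac8{15})$. Along the solution from $\mathbf v$, we have $\dot S(2/3)=(\frac{13}{12},-\frac58,\frac34)^\top$. The Jacobian of the return map is thus

$$\begin{pmatrix}\frac1{81}&-\frac8{27}&\frac{16}9\\[2pt]\frac2{27}&-\frac79&-\frac43\\[2pt]\frac49&\frac43&1\end{pmatrix}+\dot S(2/3)\,\nabla_Sh=\begin{pmatrix}-\frac{11}{45}&-\frac{16}{15}&\frac65\\[2pt]\frac29&-\frac13&-1\\[2pt]\frac4{15}&\frac45&\frac35\end{pmatrix}.$$

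Its characteristic polynomial is $z^3-\frac1{45}z^2+\frac{61}{135}z-\frac35$. This cubic has positive derivative on $\mathbb R$, is negative at $3/5$, and is positive at $1$. It therefore has one real root $z_0\in(3/5,1)$ and two conjugate roots of squared modulus $3/(5z_0)<1$.

The limiting map does not depend on $\hat w$, so this coordinate adds only zero eigenvalues. By Lemma 4 and regularity, the return maps of the first channel converge in $C^1$ near the fixed point. Hence the stable fixed point persists for small $\lambda$. It is an eigenvector of $M^{(1)}(h)$, with $|\mu^{(1)}|=1$.

Now restore the other coordinates. They vanish at $\xi^\circ$ and enter $h$ quadratically, so the full Jacobian is block diagonal. Each additional channel contributes the block $M^{(2)}(h)/\mu^{(1)}$. Its spectral radius is less than one, by (11) and $\mathrm{Re}\,\kappa_2<0$.

The variables $(\tilde u,\tilde q)$ contribute $2e^{-hK}-I$. The eigenvalues of $K$ are $e^{\pm\mathrm i\pi/3}$, so those of this block have squared modulus

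$$1-4e^{-h/2}\big(\cos(\sqrt3h/2)-e^{-h/2}\big).$$

This is less than one near $h=2/3$, because $\cos(1/\sqrt3)>5/6>e^{-1/3}$. $\square$

### 4.2 The averaged drift

For small $(\sigma,g)\in\mathbb R\times\mathbb C^m$, put $r=\|g\|^2$ and

$$A[\sigma,g]=\begin{pmatrix}3\lambda+\sigma&g^\dagger\\g&(3\lambda+r/\lambda)I_m\end{pmatrix}. \tag{12}$$

Let $Y_1(t)$, $0\le t\le h$, be the solution issued from the fixed point of $R_{A[\sigma,g]}$ near $\xi^\circ$. In view of (7), define a one-form in the variables $(\sigma,g)$ by

$$\Omega=\frac1{4h}\int_0^hY_1(t)^\dagger\,(dA)\,Y_1(t)\,dt.$$

**Lemma 6** *For small $\lambda$, there are smooth real functions $\omega_0,\omega_1,\omega_2$ of $(\sigma,r)$ near $(0,0)$ such that*

$$\Omega=\omega_0\big[d\sigma-\omega_1\,dr+\omega_2\,\mathrm{Im}(g^\dagger dg)\big], \tag{13}$$

$$\omega_0>0,\qquad\omega_1>\frac1{3\lambda},\qquad\omega_2>0. \tag{14}$$

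*Proof* We seek the fixed point with $\tilde u=\tilde q=0$ and with the last $m$ channels equal to $-g$ times one scalar channel. Thus $Y_1=(y,-g\zeta)$. System (8) reduces to two copies of (9):

- The first has $(\alpha,c)=(3\lambda+\sigma,\lambda)$ and the extra term $r\zeta$ in $\dot y$.
- The second has $(\alpha,c)=(3\lambda+r/\lambda,2\lambda)$ and the extra term $y$ in $\dot\zeta$.

The crossing equation is $|y-\hat y|^2+r|\zeta-\hat\zeta|^2=1$. The reduced return map is smooth in $(\sigma,r)$, and these formulas define it for small negative $r$ too.

At $(\sigma,r)=(0,0)$, the first channel is that of Lemma 5. The initial state $\mathbf s$ of the second is fixed exactly when

$$\big(\mu^{(1)}I-M^{(2)}(h)\big)\mathbf s=\Big(\int_0^he^{-3\lambda(h-t)}y(t)\,dt,\ 0,\ 0\Big)^\top. \tag{15}$$

This equation has a unique solution. The Jacobian of the reduced map is block triangular, and both diagonal blocks are stable by the proof of Lemma 5. Hence the reduced fixed point is smooth in $(\sigma,r)$. By local uniqueness, it gives the fixed point of $R_{A[\sigma,g]}$.

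We have

$$Y_1^\dagger(dA)Y_1=|y|^2d\sigma-2\,\mathrm{Re}(\zeta^\dagger y\,g^\dagger dg)+\lambda^{-1}r|\zeta|^2dr,\qquad g^\dagger dg=\tfrac12dr+\mathrm i\,\mathrm{Im}(g^\dagger dg).$$

This proves (13), with $\omega_0=\frac1{4h}\int_0^h|y|^2dt>0$. At $(0,0)$,

$$\omega_1=\mathrm{Re}\,\chi,\qquad\omega_2=-2\,\mathrm{Im}\,\chi,\qquad\text{where }\chi=\frac{\int_0^h\zeta y^\dagger dt}{\int_0^h|y|^2dt}.$$

It remains to evaluate $\chi$ as $\lambda\to0$. The first two entries on the right of (15) tend to $-M_1\mathbf v$. The component of this vector along $\mathbf v$, in the eigenbasis of $M_0$, is $-\mu_0\kappa_1\mathbf v$.

The inverse of the matrix in (15) equals the spectral projector of $\mu^{(2)}$ divided by $\mu^{(1)}-\mu^{(2)}$, plus a bounded matrix. By (11), $\mu^{(1)}-\mu^{(2)}=-\lambda\mu_0\kappa_2+o(\lambda)$. So $\lambda\mathbf s$ is bounded, and its first two entries tend to $(\kappa_1/\kappa_2)\mathbf v$.

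Lemma 4 now gives $\lambda\zeta-(\kappa_1/\kappa_2)y\to0$ uniformly, and hence $\lambda\chi\to\kappa_1/\kappa_2$. By (10), this limit has negative imaginary part and real part $1186/2977>1/3$. Continuity gives (14) near $(0,0)$. $\square$

We now fix $\lambda$ so that Lemmas 5 and 6 hold.

*Remark 1* The inequality $\omega_2>0$ says that $\Omega$ is a contact form, which is what permits an arbitrary drift. The change of variables below is an explicit instance of Darboux's theorem [14]. The inequality $\omega_1>1/(3\lambda)$ makes the resulting cost convex.

### 4.3 Construction of the costs

**Lemma 7** *Let $f:\mathbb R^m\to\mathbb R^m$ be smooth. For every small $\epsilon>0$, there is a smooth family $A(u)$ of matrices (12), defined for $\|u\|\le4$ and $O(\epsilon)$-close to $A_0$, along which*

$$\Omega=-\epsilon^4f(u)\cdot du. \tag{16}$$

*There are also costs that satisfy Assumptions 1 and 3, agree with (6) on $\|x\|\le2$, and have $X^*=\{\|u\|\le2\}\times\{0\}$.*

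*Proof* Let $\Theta(\sigma,r)$ be the value at $r=0$ of the solution of $d\sigma/dr=\omega_1$ through $(\sigma,r)$. Then $d\Theta=\Theta_\sigma(d\sigma-\omega_1dr)$ and $\Theta_\sigma(0,0)=1$. Define $G_1,G_2\in\mathbb R^m$ by

$$G_1+\mathrm iG_2=(\Theta_\sigma\omega_2)^{1/2}g.$$

The variables $(\Theta,G_1,G_2)$ are local coordinates at the origin. With $\varpi=\omega_0/\Theta_\sigma>0$, equation (13) becomes

$$\Omega=\varpi\,[\,d\Theta+G_1\cdot dG_2-G_2\cdot dG_1\,].$$

Restrict it to the hypersurface $\Theta=-G_1\cdot G_2$. There $\Omega=-W\cdot dG_1$, where $W=2\varpi G_2$, and $(G_1,W)$ are local coordinates. With $\varsigma=\omega_2(0,0)^{1/2}$, define $A(u)$ by

$$G_1=\varsigma\epsilon u,\qquad W=\epsilon^3f(u)/\varsigma .$$

This proves (16).

We next check convexity. When $W=0$, we have $G_2=0$ and $\Theta=0$. Hence $\sigma=\omega_1(0,0)r+O(r^2)$ and $g=G_1/\varsigma+O(\|G_1\|^3)$. It follows that, in the $C^2$ norm on $\|u\|\le4$,

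$$A(u)=\begin{pmatrix}3\lambda+\epsilon^2\omega_1(0,0)\|u\|^2&\epsilon u^\top\\\epsilon u&(3\lambda+\epsilon^2\|u\|^2/\lambda)I_m\end{pmatrix}+O(\epsilon^3).$$

Let primes denote derivatives along a unit vector $v\in\mathbb R^m$. Then

$$\tfrac12A''-A'A^{-1}A'=\epsilon^2\,\mathrm{diag}\Big\{\omega_1(0,0)-\frac1{3\lambda},\ \frac1\lambda I_m-\frac1{3\lambda}vv^\top\Big\}+O(\epsilon^3).$$

By (14), this matrix is positive definite for small $\epsilon$. The second derivative of $\frac12Y^\dagger A(u)Y$ in the direction $(v,Z)$ is

$$Z^\dagger AZ+2\,\mathrm{Re}(Z^\dagger A'Y)+\tfrac12Y^\dagger A''Y\ \ge\ Y^\dagger\big(\tfrac12A''-A'A^{-1}A'\big)Y\ \ge\ 0.$$

In the direction $(0,Z)$ it is $Z^\dagger AZ\ge0$. So the function is jointly convex for $\|u\|\le4$.

To extend it, take a smooth cutoff $0\le\vartheta\le1$ that equals $1$ on $\|x\|\le3$ and is supported in $\|x\|<4$. Set

$$\psi_1(x)=\tfrac12Y^\dagger A_0Y+\tfrac12\vartheta(x)\,Y^\dagger(A(u)-A_0)Y+(\|x\|-2)_+^2,\qquad\psi_2(x)=\tfrac12Y^\dagger BY.$$

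The function $\psi_1$ is convex on $\|x\|<3$ by the preceding computation. On $\|x\|>5/2$, its last term has Hessian at least $\frac25I$, while its middle term has Hessian $O(\epsilon)$. Thus $\psi_1$ is locally convex everywhere, and hence convex. Both gradients are globally Lipschitz.

For small $\epsilon$, we have $\psi_1+\psi_2\ge\lambda\|Y\|^2+(\|u\|-2)_+^2$, and both costs vanish on $\{\|u\|\le2\}\times\{0\}$. This identifies $X^*$, and Lemma 1 gives Assumption 3. $\square$

### 4.4 The selected solution

Call a trigger satisfying (4) *$\rho$-admissible* if

$$\delta_1(0)\le\rho,\qquad b\le\rho,\qquad\nu\le\rho,\qquad\delta_2(t)\le\rho\,\delta_1(t)\ \text{ for all }t. \tag{17}$$

Let $\mathbf z^*(u)$ denote the state with $x_1=x_2=(u,0)$ and $\mathbf q=0$.

**Theorem 1** *Let $m\ge1$, and let $f:\mathbb R^m\to\mathbb R^m$ be smooth. There exist*

- *a two-agent problem on $\mathbb R^{3m+2}$ satisfying Assumptions 1–3, with $X^*=\{\|u\|\le2\}\times\{0\}$,*
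- *constants $\gamma,\rho_0,C>0$, and*
- *a nonempty bounded open subset $\mathcal O$ of the subspace $\{\mathbf z:u_1+u_2=0\}$*

*with the following property. Run (2)–(3) with a $\rho$-admissible trigger, $\rho\le\rho_0$, from any state in the open set*

$$\{\mathbf z^*(u_0)+\delta_1(0)\,o:\ \|u_0\|<1,\ o\in\mathcal O\}. \tag{18}$$

*Put $s(t)=\gamma\int_0^t\delta_1^2$. If $0\le t\le t'$ and $\|\bar u\|\le1$ on $[0,t']$, then*

$$\Big\|\bar u(t')-\bar u(t)-\int_t^{t'}f(\bar u)\,ds\Big\|\le C\rho\,\big(s(t')-s(t)\big)+C\rho^2. \tag{19}$$

*Proof* By Lemma 5, we can choose a norm $|\cdot|_*$, a radius $r_0$ and $\tau<1$ with the following property. For all $A$ near $A_0$, the map $R_A$ has regular crossings and is $\tau$-Lipschitz on $|\xi-\xi^\circ|_*\le3r_0$.

Take the costs of Lemma 7, and let $\xi(u)$ be the fixed point of $R_{A(u)}$. Fix $\epsilon$ so small that this property holds for $A(u)$, and $|\xi(u)-\xi^\circ|_*\le r_0$, for all $\|u\|\le2$. Set $\gamma=\epsilon^4$. Let $\mathcal O$ consist of the states with $u_1+u_2=0$ and $\|q_1+q_2\|<1$ whose normalized $\xi$ satisfies $|\xi-\xi^\circ|_*<r_0$.

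Let $0=t_0<t_1<\cdots$ be the broadcast times of agent 1. Put $\Delta_k=\delta_1(t_k)$ and $\bar u_k=\bar u(t_k)$. Let $\xi_k$ be the normalized state at $t_k$ divided by $\Delta_k$, and set $E_k=|\xi_k-\xi(\bar u_k)|_*$. Then $E_0\le2r_0$.

Suppose that $E_k\le2r_0$ and $\|\bar u_k\|\le1$. Follow the algorithm on $[t_k,t_k+1]$ with further broadcasts of agent 1 suppressed. This agrees with the true solution until $t_{k+1}$. The errors of agent 2 are at most $\rho\Delta_k$, so Gronwall's inequality keeps the state within $O(\Delta_k)$ of $\mathbf z^*(\bar u_k)$. For small $\rho$, formula (6) therefore applies, and

$$\nabla_u\psi_1=O(\Delta_k^2),\qquad\bar u-\bar u_k=O(\Delta_k^2),\qquad A(u_1)-A(\bar u_k)=O(\Delta_k).$$

After division by $\Delta_k\le\rho$, the variables satisfy (8) with $A=A(\bar u_k)$, up to additive terms $O(\rho)$. Hence the scaled state and the scaled errors of agent 1 stay within $O(\rho)$ of their frozen counterparts.

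By Lemma 2 and (17), the scaled triggering level is $1+O(\rho)$. The frozen crossings are regular, uniformly by compactness. Therefore

$$t_{k+1}-t_k=h(\xi_k,A(\bar u_k))+O(\rho)\in(\tfrac12,1),\qquad\xi_{k+1}=R_{A(\bar u_k)}(\xi_k)+O(\rho),$$

where we also used $\Delta_{k+1}/\Delta_k=1+O(\rho)$. Since $\xi(u)$ is smooth, $E_{k+1}\le\tau E_k+C\rho$. For small $\rho_0$, this preserves the bound $E_k\le2r_0$ and yields

$$E_k\le2r_0\tau^k+C\rho. \tag{20}$$

Let $h_k$ be the crossing time of the fixed point $\xi(\bar u_k)$. Integrating (7) and using (16), we obtain

$$\bar u_{k+1}-\bar u_k=\Delta_k^2\big[\gamma h_kf(\bar u_k)+O(\rho+E_k)\big].$$

The integral $\int_{t_k}^{t_{k+1}}f(\bar u)\,ds$ has the same expansion. By (20), their difference is $O(\Delta_k^2(\rho+\tau^k))$.

Sum over the complete intervals contained in $[t,t']$. We have $\Delta_k^2\le C(s(t_{k+1})-s(t_k))$ and $\sum_k\tau^k\Delta_k^2=O(\rho^2)$. The incomplete intervals at the two ends contribute $O(\rho^2)$. This proves (19). $\square$

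Let $\Phi^s$ be the flow of $f$. Both corollaries concern the problem of Theorem 1 and the initial states (18).

**Corollary 1** *Fix $T>0$ and $u_0$ such that $\|\Phi^s(u_0)\|<1$ for $0\le s\le T$. Use the exponential trigger*

$$\delta_1=ae^{-bt},\quad\delta_2=a^2e^{-bt},\quad b=\frac{\gamma a^2}{2T},\quad\theta=\frac1a,\quad\beta=2,\quad\eta_i(0)=0.$$

*Then, as $a\to0$, uniformly in $o\in\mathcal O$,*

$$\lim_{t\to\infty}x_1(t)=\lim_{t\to\infty}x_2(t)=\big(\Phi^T(u_0),0\big)+O(a).$$

*The implied constant may depend on $T$.*

*Proof* For small $a$, the trigger is $a$-admissible, and $s(\infty)=T$. Estimate (19) and Gronwall's inequality give $\bar u(t)=\Phi^{s(t)}(u_0)+O(a)$ as long as $\bar u$ stays in the unit ball. For small $a$, it therefore never leaves. By Lemma 3, the limit exists and lies in $\mathcal Z^*$. $\square$

**Corollary 2** *Let $\mathcal K$ be a compact subset of the open unit ball with $\Phi^s(\mathcal K)\subset\operatorname{int}\mathcal K$ for all $s>0$, and let $u_0\in\mathcal K$. For small $\rho$, every $\rho$-admissible trigger keeps $\bar u$ within $O(\rho)$ of $\mathcal K$, and (19) holds at all times. Suppose in addition that $f$ has no zero in $\mathcal K$, that $\delta_1\to0$, and that $\int_0^\infty\delta_1^2=\infty$. Then $\mathbf z(t)$ approaches $\mathcal Z^*$ but has no limit.*

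*Proof* On a window of $s$-length at most one that starts in $\mathcal K$, estimate (19) keeps $\bar u$ within $O(\rho)$ of an orbit of $f$. The set $\Phi^1(\mathcal K)$ is compact in $\operatorname{int}\mathcal K$, so a full window ends in $\mathcal K$. Induction proves the first claim.

Under the additional hypotheses, Lemma 3 gives convergence to $\mathcal Z^*$. If $\bar u$ had a limit $u_\infty$, dividing (19) by $s(t')-s(t)\to\infty$ would give $f(u_\infty)=O(\rho)$. Since $u_\infty$ is within $O(\rho)$ of $\mathcal K$, this is impossible for small $\rho$. $\square$

*Remark 2* Feedback through the trigger is essential. If the errors were a prescribed signal, monotonicity of $H$ would make the map $\mathbf z(0)\mapsto\mathbf z(t)$ nonexpansive. For $f(u)=u$, the limiting selection map in Corollary 1 expands distances near the origin by $e^T$.

*Remark 3* The scalar example of [6] has an interval of minimizers. Whenever all $x_i$ lie in $X^*$, their gradients sum to zero and their average is at rest. The drift above uses directions transverse to the optimal set, and that example has none.

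## 5 Example

The following comparison is deduced from the results above and is not a numerical experiment. Take $m=2$, identify $\mathbb R^2$ with $\mathbb C$, and let

$$f(u)=\mathrm iu+\big(\tfrac14-|u|^2\big)u,\qquad u_0=\tfrac12 .$$

Theorem 1 gives one fixed convex problem on $\mathbb R^8$. The orbit of $u_0$ is $\frac12e^{\mathrm is}$, and the annulus $\mathcal K=\{0.4\le|u|\le0.6\}$ satisfies the hypotheses of Corollary 2. Start from $\mathbf z^*(u_0)+ao$ with $o\in\mathcal O$ and small $a$. Take $\delta_2=a\delta_1$, $\theta=1/a$, $\beta=2$ and $\eta_i(0)=0$.

**Table 1** Outcomes for the same problem and initial state

| Communication | Limit of $\bar u$ | Justification |
|---|---|---|
| Continuous | $\frac12+O(a)$ | Monotonicity of $H$ |
| $\delta_1=ae^{-at}$ | $\frac12+O(\sqrt a)$ | Lemma 3 |
| $\delta_1=ae^{-\gamma a^2t/(2T)}$, with $T$ fixed | $\frac12e^{\mathrm iT}+O(a)$ | Corollary 1 |
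| $\delta_1=a(1+at)^{-1/2}$ | None | Corollary 2 |

In every row, the state approaches the optimal set. In the third row, the limiting solution moves around a circle as $T$ increases and returns to its starting point at $T=2\pi$. No function on the optimal set can decrease strictly along this drift.

## 6 Conclusion

When the minimizer is not unique, the exponent of the triggering threshold can determine the answer as well as the speed of convergence. Convexity and metric subregularity do not restrict the smooth dynamics that can govern this choice.

The result is an existence theorem for two agents, with designed costs, the triggers (17), and an open set of initial states near the optimal set. We have not described the drift for an arbitrary given problem, or decided whether equal thresholds or arbitrary graphs allow the same freedom.
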